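# Conditional Average-Case Hardness of Reconstructing Reed–Solomon Codes near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequence reconstruction problem, a receiver must recover a codeword from $K$ noisy reads. For $q$-ary symmetric noise with substitution probability $p$, the capacity tends to $1-p^K$ as $q$ grows, and Reed–Solomon (RS) codes approach it under exhaustive search. We show, under assumptions on random linear-algebra problems, that efficient decoders cannot always do the same.

First, assume that learning a subspace with noise is hard. Fix $a\ge1$, $\tau\in(0,1/2)$, a constant $p$ close enough to $1$, and any $K\le 1/(1-p)$, including $K=1$. We give explicit length-$n$ RS codes, with evaluation points in a subfield, $O(n^\tau)$-bit symbols and rate $1-p^K-\Theta(n^{-\tau})$. Exhaustive search decodes them reliably, but circuits of size $n^a$ cannot tell their reads from those of a random word.

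Second, assume that learning parity with low noise is hard. For $K=n$, $p=1-1/n$ and suitable binary extension fields, no linear code at this gap to capacity has a polynomial-time decoder. Finally, for $K=n^2$, $p=1-1/K$ and a fixed relative gap $\varepsilon$, suitable RS codes can be reconstructed in time $K^{O(1/\varepsilon)}$. Under a planted XOR hypothesis, this exponent has optimal order among linear codes over comparable fields.

## I. Introduction

In Levenshtein's *sequence reconstruction problem* [1], one codeword is sent over several noisy channels and must be recovered from the resulting *reads*. One wants to know when the reads determine the codeword, and when it can be computed quickly. Both questions matter in DNA storage, which produces many reads of each strand and commonly relies on RS codes [2].

**Definition 1.** Let $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ be distinct. The $[n,k]_q$ RS code consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\mathbb F_q[X]$ and $\deg f<k$. It has *subfield points* if $q=Q^s$ and every $\alpha_i$ lies in $\mathbb F_Q$.

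We consider $K$ independent reads over the $q$-ary discrete memoryless symmetric (DMS) channel. We ask whether a polynomial-time algorithm can reconstruct RS codes whenever exhaustive search can, and we give a conditional negative answer.

### A. Prior Work

Singhvi, Kiah and Yaakobi [3] studied this model, following work on adversarial reads [4]. They computed its capacity, whose large-alphabet limit is $1-p^K$. They also used Koetter–Vardy decoding [5] to reconstruct RS codes efficiently up to a smaller rate. For a single read, Brakensiek, Chen, Putterman, Zhang and Zheng [6] and Jeronimo [7] have since list decoded RS codes over prime fields up to capacity. Their running time is polynomial for each fixed gap, with an exponent that grows as the gap shrinks.

The known hardness results concern worst-case received words. Maximum-likelihood decoding of RS codes is NP-hard [8]. So is decoding slightly below the covering radius [9], and Wan and Zhang [10] recently extended this to an additive gap polynomial in $n$. Cheng and Wan [11] gave reductions from discrete logarithms. These reductions build special received words and do not apply to channel noise.

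For random noise, hardness has been *assumed* in cryptography since Naor and Pinkas [12], under the names polynomial reconstruction and noisy polynomial interpolation; see also [13], [14]. We know of no earlier derivation of such hardness, at rates where reliable decoding is possible, from assumptions on unstructured codes.

### B. Our Contributions

We give reductions whose outputs follow the channel distribution itself. We call $\varepsilon$ the *relative gap* when the rate is about $(1-\varepsilon)(1-p^K)$.

**Informal Theorem** (Theorems 3 and 5 and Corollary 1). *Fix $\tau\in(0,1/2)$.*

1. *Assume that learning a subspace with noise is hard. Fix $a$, a constant $p$ close enough to $1$, and $1\le K\le1/(1-p)$. There are explicit RS codes with subfield points, $\log q=O(n^\tau)$ and relative gap $n^{-\tau}$ that exhaustive search decodes reliably, but whose reads are pseudorandom for circuits of size $n^a$.*
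2. *Assume that low-noise LPN is hard. Let $K=n$, $p=1-1/n$ and $q=2^{\lceil 8n^\tau\log n\rceil}$. At relative gap $n^{-\tau}$, exhaustive search decodes every RS code, but no $\mathbb F_q$-linear code has a polynomial-time decoder.*
3. *Let $K=n^2$ and $p=1-1/K$, and fix a small relative gap $\varepsilon$. Some RS codes with subfield points can be reconstructed in time $K^{O(1/\varepsilon)}$. Under a planted XOR hypothesis, every linear code over $\mathbb F_{2^m}$ with $3\log n\le m\le n^{1/4}$ needs time $K^{\Omega(1/\varepsilon)}$.*

The first part includes $K=1$, which is the classical problem of decoding RS codes from random errors. Large alphabets are unavoidable there, since the capacity for $K=1$ is $1-p-\Theta(1/\log q)$.

To prove the first part, we replace the uniform error values by pseudorandom ones, a small fraction of which lie in a hidden subspace $U$. For the subcode with symbols in $U$, this modified channel operates above capacity, so its output reveals almost nothing about the code. An efficient observer cannot tell the two channels apart.

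For the second part, we split the coordinates of a parity-check matrix into bases of a common space and hide one list of a planted XOR instance in each basis.

### C. Related Work

Our first reduction is in the spirit of the lossy-mode proofs for learning with errors [15], [16]. Those proofs replace a random code by a degenerate one. An RS code is fixed and public, so we replace the noise instead. The statistical step is a truncated second-moment argument of a standard kind.

Li and Shagrithaya [17] showed that list recovery of any rate-$R$ linear code, from input lists of size $\ell$ at gap $\varepsilon$, needs output lists of size $\ell^{\Omega(R/\varepsilon)}$. Our second reduction is a computational counterpart for random inputs, where the answer is unique.

RS codes with subfield points are interleaved RS codes. Our algorithm uses multivariate interpolation with multiplicities, as do [18], [19]. Testing a held-out point against polynomials interpolated through the other points also appears in [20].

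### D. Hardness Assumptions

Logarithms are to base $2$. Lower bounds are stated for Boolean circuits, so they allow arbitrary preprocessing of the code. Our reductions use random coins, which can be fixed by averaging. The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities.

**Definition 2.** In *learning a subspace with noise*, $\mathsf{LSN}(Q,s,d,\eta)$, a uniformly random $d$-dimensional subspace $U\subseteq\mathbb F_Q^s$ is hidden. Each sample is independently an *inlier* with probability $\eta$. Inliers are uniform in $U$, and the other samples are uniform in $\mathbb F_Q^s$. We write $\mathrm{Adv}(T)$ for the largest advantage of a size-$T$ circuit between such samples and uniform ones.

**Assumption 1 (LSN).** For all constants $\theta\in(0,1)$ and $a\ge1$, there is a constant $\eta\in(0,1)$ with the following property. For all large $s$ and all prime powers $Q\le s^a$, the problem $\mathsf{LSN}(Q,s,\lceil\theta s\rceil,\eta)$ has $\mathrm{Adv}(s^a)\le s^{-a}$.

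Dodis, Kalai and Lovett [21] introduced LSN, and variants of it underlie the protocols of [22], [23]. The known attack lifts the samples to monomials of degree $j$ and succeeds roughly when $\theta^j<\eta$; see [24]. Its exponent grows as $\eta\to0$. Assumption 1 asks only that the exponent of every attack be unbounded as $\eta\to0$.

The next assumption is learning parity with noise (LPN) at inverse-polynomial noise rates, in its fixed-weight syndrome form; see [25] for this noise regime.

**Assumption 2 (Low-noise LPN).** Fix any $\omega\in(0,1/2)$. Let $H\in\mathbb F_2^{\lfloor N/2\rfloor\times N}$ be uniform, and let $\mathbf e\in\mathbb F_2^N$ be uniform of weight $\lfloor N^\omega\rfloor$. Polynomial-size circuits recover $\mathbf e$ from $(H,H\mathbf e)$ with probability $o(1)$.

**Definition 3.** In the planted problem $\mathsf{SUM}(t,K,G)$ over a finite abelian group $G$, hidden indices $x_1,\dots,x_t\in[K]$ are independent and uniform. The input $(a_{j,u})_{j\in[t],u\in[K]}$ is uniform over $G$ subject to $\sum_j a_{j,x_j}=0$. The task is to recover the indices.

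**Assumption 3 (Planted XOR).** There is $\kappa>0$ such that, for every sufficiently large constant $t$, circuits of size $K^{\kappa t}$ solve $\mathsf{SUM}(t,K,\mathbb F_2^{\lfloor K^{2/3}\rfloor})$ with probability $o(1)$.

This is a form of learning sparse parities from few examples [26]. Guessing sublists and applying Gaussian elimination takes time $K^{t/3+O(1)}$.

## II. Exhaustive Reconstruction over the $K$-Draw Channel

Let $K\ge1$ and $0<p<1-1/q$. The channel $\mathsf{DMS}_{q,K}(p)$ maps a word $\mathbf c\in\mathbb F_q^n$ to an array of $nK$ *cells*, with $K$ cells at each *position* $i\in[n]$. Each cell independently equals $c_i$ with probability $1-p$, and is otherwise uniform over the other symbols. Transmitted codewords are always uniform.

We use an equivalent description. Put
$$\rho=1-\frac{pq}{q-1},\qquad \gamma=1-(1-\rho)^K,\qquad \beta=K\rho(1-\rho)^{K-1}.$$
Each cell is independently *clean* with probability $\rho$, and then holds $c_i$. Otherwise it holds a uniform element of $\mathbb F_q$. Note that $|\gamma-(1-p^K)|\le K/(q-1)$.

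If $K\le1/(1-p)$, then $K\rho\le1$, so $K\rho\ge\gamma\ge\beta\ge K\rho/e$. In that case
$$\beta\ge\gamma/e\qquad\text{and}\qquad eK/\gamma\le e^2/\rho. \tag{1}$$

For a code of dimension $k\ge1$, define $\varepsilon,r,g,\delta$ by
$$k=(1-\varepsilon)\gamma n,\qquad r=\gamma n-k,\qquad g=k+\lceil r/2\rceil,\qquad \delta=4e^{-\varepsilon^2\gamma n/12}.$$
We always assume $r\ge1$, so that $g\le\gamma n$.

Let $S$, $A$ and $E$ be the sets of positions with at least two, exactly one and no clean cells. Define the events
$$\Psi_1:\ \bigl||S|-(\gamma-\beta)n\bigr|\le r/2,\qquad \Psi_2:\ \bigl||S|+|A|-\gamma n\bigr|\le r/2.$$
Both counts are binomial with mean at most $\gamma n$. By the Chernoff bound, each event fails with probability at most $\delta/2$. When both hold,
$$g\le|S|+|A|\le k+3r/2\qquad\text{and}\qquad |A|\ge\beta n-r. \tag{2}$$

A codeword *fits* an array if it agrees with some cell in at least $g$ positions. The *exhaustive decoder* outputs any codeword that fits. The following benchmark is proved in the appendix.

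**Theorem 1.** *Let $\mathcal C$ be an $[n,k]_q$ RS code with $\varepsilon\log q\ge4\log(eK/\gamma)$. The exhaustive decoder errs with probability at most $\delta+e^{-\gamma n}$. If the channel input is instead uniform in $\mathbb F_q^n$, then some codeword fits with probability at most $e^{-\gamma n}$.*

## III. Pseudorandomness of RS Codes over the $\mathsf{DMS}_{q,K}(p)$ Channel

Let $\mathcal C$ be an $[n,k]_q$ RS code with points in $\mathbb F_Q$, where $q=Q^s$. We identify $\mathbb F_q$ with $\mathbb F_Q^s$ by fixing a basis. Until Theorem 3, we fix LSN parameters $1\le d\le s$ and $\eta\le1$ with
$$4\rho<\eta,\qquad 4r\le\beta n,\qquad 8rd\log Q\le\beta n\log\frac{\eta}{4\rho}. \tag{3}$$
We write $T^+=T+(nK\log q)^{O(1)}$, where the exponent is an absolute constant.

> **Algorithm 1: Read simulator $\Phi$**
>
> **input:** a set $S$ of positions with their clean cells, and an array $\mathbf v$ on the cells outside $S$
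>
> **output:** an array of $nK$ cells
>
> 1. Put $0$ in the clean cells of $S$, and independent uniform values in its other cells.
> 2. Draw a uniform $\mathbf c\in\mathcal C$. For each $i\in[n]$, add $c_i$ to every cell of position $i$.
> 3. Permute the cells of each position uniformly and independently.

We always draw $S$ and its clean cells as the channel does. Given $S$, each other position independently has a clean cell with probability $\pi=K\rho/(K\rho+1-\rho)$. Define $\nu$ by $(1-\nu)^K=1-\pi$. Bernoulli's inequality gives
$$1-\pi=\Bigl(1+\frac{K\rho}{1-\rho}\Bigr)^{-1}\ge(1-\rho)^K,$$
so $\nu\le\rho$.

Draw $U$ as in Definition 2. Declare each cell outside $S$ an inlier with probability $\eta$, and *mark* each inlier with probability $\xi=\nu/\eta$, all independently. Let $Z$ be the set of inliers. Let $B\subseteq Z$ consist of the first marked cell of each position that has one.

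Cells are marked independently with probability $\nu$, so a position meets $B$ with probability $\pi$. Hence $(|S|,|B|)$ has the distribution of $(|S|,|A|)$.

Let $\mathcal C_{U,S}$ be the set of codewords that vanish on $S$ and whose polynomial has all its coefficients in $U$. Since the evaluation points lie in $\mathbb F_Q$, all symbols of these codewords lie in $U$. We define five distributions of $\mathbf v$, each taken jointly with $S$ and its clean cells.

| | cells of $B$ | cells of $Z\setminus B$ | other cells |
|---|---|---|---|
| $\mathsf H_0$ | $0$ | uniform in $\mathbb F_q$ | uniform in $\mathbb F_q$ |
| $\mathsf H_1$ | $0$ | uniform in $U$ | uniform in $\mathbb F_q$ |
| $\mathsf H_2$ | symbols of a uniform $\mathbf u\in\mathcal C_{U,S}$ | uniform in $U$ | uniform in $\mathbb F_q$ |
| $\mathsf H_3$ | uniform in $U$ | uniform in $U$ | uniform in $\mathbb F_q$ |
| $\mathsf H_4$ | uniform in $\mathbb F_q$ | uniform in $\mathbb F_q$ | uniform in $\mathbb F_q$ |

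All uniform entries are independent. Put $k'=k-|S|$. By (3), the event $\Psi_1$ implies
$$k'\ge\beta n-3r/2\ge\beta n/2\ge2r. \tag{4}$$

**Lemma 1.** *The array $\Phi(\mathsf H_0)$ is distributed as the reads of a uniform codeword. The arrays $\Phi(\mathsf H_1)$ and $\Phi(\mathsf H_2)$ have the same distribution. The array $\Phi(\mathsf H_4)$ is within total variation distance $\delta$ of the reads of a uniform word of $\mathbb F_q^n$.*

*Proof.* In $\mathsf H_0$, the cells of $B$ play the role of the clean cells outside $S$. Step 3 places each of them uniformly within its position. This gives the first claim.

Take a sample of $\mathsf H_1$ and a uniform $\mathbf u\in\mathcal C_{U,S}$, and add $u_i$ to every cell of position $i$. The result has distribution $\mathsf H_2$, because $u_i\in U$. As $\mathbf u$ vanishes on $S$, this amounts to replacing $\mathbf c$ by $\mathbf c+\mathbf u$ in Step 2. The output distribution is therefore unchanged.

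For the last claim, condition on $S$ with $|S|\le k$, which holds under $\Psi_1$. In both arrays, the symbols carried by the clean cells of $S$ are independent and uniform across positions. All other cells are independent and uniform. For the reads of a uniform word, this uses that each position outside $S$ has at most one clean cell. ∎

**Lemma 2.** *A size-$T$ circuit has advantage at most $\mathrm{Adv}(T^+)$ between $\Phi(\mathsf H_0)$ and $\Phi(\mathsf H_1)$. The same holds for $\Phi(\mathsf H_3)$ and $\Phi(\mathsf H_4)$.*

*Proof.* The cells of $\mathsf H_3$ are LSN samples and those of $\mathsf H_4$ are uniform. This gives the second claim.

For the first, condition $\mathsf H_1$ on $S$ and $B$. A cell that comes after the cell of $B$ in its position is unaffected, and is an inlier with probability $\eta$. Every other cell outside $B$ is known to be unmarked, and is an inlier with probability $\eta'=(\eta-\nu)/(1-\nu)\le\eta$. These events are independent.

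Given challenge samples, we draw $S$ and $B$ ourselves and put $0$ on $B$. Each cell of the first kind receives a new challenge sample. Each cell of the second kind receives a new challenge sample with probability $\eta'/\eta$, and a uniform value otherwise. Uniform samples produce $\mathsf H_0$, and LSN samples produce $\mathsf H_1$. We then apply $\Phi$ and the circuit. ∎

The remaining step is statistical. It shows that a codeword planted on $B$ cannot be detected among the other inliers.

**Lemma 3.** *The total variation distance between $\mathsf H_2$ and $\mathsf H_3$ is at most $\delta+(4\rho/\eta)^{\beta n/8}$.*

*Proof.* Fix $U$, $Z$ and a set $S$ satisfying $\Psi_1$. It suffices to compare the two distributions on $U^Z$, where $\mathsf H_3$ is uniform.

In a basis of $U$, the code $\mathcal C_{U,S}$ is a product of $d$ copies of a shortened RS code over $\mathbb F_Q$. Thus any $k'$ symbols of $\mathbf u$ outside $S$ are independent, are uniform in $U$, and determine $\mathbf u$.

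Let $J\subseteq Z$ have at most one cell in each position. Consider the distribution that has the symbols of $\mathbf u$ on $J$ and is uniform elsewhere. Its density with respect to the uniform distribution on $U^Z$ is
$$L_J(\mathbf v)=|U|^{(|J|-k')_+}\cdot\mathbb I\{\mathbf v\text{ agrees on }J\text{ with a word of }\mathcal C_{U,S}\},$$
where $x_+=\max\{x,0\}$.

Let $B,B'$ be two such sets, let $J=B\cap B'$, and let $\mathbf v$ be uniform. Given $\mathbf v|_J$, the variables $L_B$ and $L_{B'}$ are independent. Each has conditional mean $L_J$, which is the density of the marginal on $J$. Hence
$$\mathbb E_{\mathbf v}[L_BL_{B'}]=\mathbb E_{\mathbf v}[L_J^2]=|U|^{(|B\cap B'|-k')_+}. \tag{5}$$

Now let $B,B'$ come from two independent markings of $Z$. Let $G$ be the event $|B|\le k'+2r$, and put $L=\mathbb E_B[\mathbb I_G L_B]$. Then $\mathbb E_{\mathbf v}L=P(G)$.

Fix $B$ satisfying $G$. By (4), $|B|\le2k'$. Any $k'$ given cells are all marked with probability $\xi^{k'}$, so
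$$P(|B\cap B'|>k')\le 2^{2k'}\xi^{k'}\le(4\rho/\eta)^{\beta n/2}.$$
The right side of (5) equals $1$ when $|B\cap B'|\le k'$, and is at most $Q^{2rd}$ otherwise. Therefore, by (3),
$$\operatorname{Var}_{\mathbf v}L\le Q^{2rd}(4\rho/\eta)^{\beta n/2}\le(4\rho/\eta)^{\beta n/4}.$$
The conditional total variation distance is
$$\tfrac12\mathbb E_{\mathbf v}\bigl|\mathbb E_BL_B-1\bigr|\le P(G^c)+\tfrac12\sqrt{\operatorname{Var}_{\mathbf v}L}.$$

Finally, we average over $U$, $Z$ and $S$. The event $\Psi_1$ fails with probability at most $\delta/2$. The event $G^c$ says that $|S|+|B|>\gamma n+r$, which also has probability at most $\delta/2$. ∎

Adding the bounds of Lemmas 1–3 gives an unconditional finite-length reduction.

**Theorem 2.** *Let $\mathcal C$ be an $[n,k]_{Q^s}$ RS code with points in $\mathbb F_Q$, and suppose that (3) holds. Every size-$T$ circuit distinguishes the reads of a uniform codeword from the reads of a uniform word with advantage at most*
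$$2\,\mathrm{Adv}(T^+)+2\delta+(4\rho/\eta)^{\beta n/8},$$
*where $\mathrm{Adv}$ refers to $\mathsf{LSN}(Q,s,d,\eta)$.*

Theorem 1 requires $\varepsilon s\log Q$ to be large, while Theorem 2 requires $\varepsilon d\log Q$ to be small. Both hold when $d$ is a small fraction of $s$.

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $a\ge1$ and $\tau\in(0,1/2)$. There is a constant $p_0<1$ such that the following holds for all sufficiently large prime powers $n$, all $p\in[p_0,\,1-1/\log n]$ and all $1\le K\le1/(1-p)$. Put*
$$s=\Bigl\lceil\frac{9n^\tau\log(1/(1-p))}{\log n}\Bigr\rceil,\qquad q=n^s,\qquad k=\lfloor(1-n^{-\tau})\gamma n\rfloor,$$
*and let $\mathcal C$ be the $[n,k]_q$ RS code evaluated on $\mathbb F_n$. Then, over $\mathsf{DMS}_{q,K}(p)$:*

1. *The exhaustive decoder errs with probability at most $\exp(-n^{1-2\tau-o(1)})$.*
2. *Circuits of size $n^a$ have advantage at most $n^{-a}$ between the reads of a uniform codeword and those of a uniform word.*
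3. *Circuits of size $n^a$ reconstruct the codeword with probability at most $n^{-a}$.*

*Proof.* Let $a_0$ be a large absolute constant. Take $\eta$ from Assumption 1, with $\theta=1/500$ and exponent $a'=2(a+a_0)/\tau$. Put $p_0=1-\eta^2/16$, $Q=n$ and $d=\lceil s/500\rceil$. For large $n$ we have $s\ge n^{\tau/2}$. Hence $Q\le s^{a'}$ and $\mathrm{Adv}(n^{a+a_0})\le n^{-a-a_0}$.

Our choices give
$$\varepsilon=(1+o(1))n^{-\tau},\qquad \varepsilon\log q=(9+o(1))\log(1/\rho),\qquad \frac1{2\log n}\le\rho\le\frac{\eta^2}{16}.$$
Since $\gamma\ge\rho$, we have $\delta\le\exp(-n^{1-2\tau-o(1)})$. By (1) and $\rho\le1/16$, we have $4\log(eK/\gamma)\le8\log(1/\rho)$. So Theorem 1 applies and gives part 1.

Next, $\eta/(4\rho)\ge\rho^{-1/2}\ge4$. By (1),
$$8\varepsilon d\log Q=\Bigl(\frac{72}{500}+o(1)\Bigr)\log\frac1\rho\le\frac1{2e}\log\frac1\rho\le\frac\beta\gamma\log\frac\eta{4\rho}.$$
Also $4\varepsilon\le\beta/\gamma$ for large $n$. Thus (3) holds. By Theorem 2, circuits of size $n^{a+a_0-1}$ have advantage at most $n^{-a}/2$. This gives part 2.

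Finally, suppose that a circuit of size $n^a$ reconstructs with probability $\sigma$. Run it, and accept if its output is a codeword that fits. On the reads of a codeword, this test accepts with probability at least $\sigma-\delta$, by (2). On the reads of a uniform word, it accepts with probability at most $e^{-\gamma n}$, by Theorem 1. The test has size at most $n^{a+a_0-1}$. Hence $\sigma\le n^{-a}/2+\delta+e^{-\gamma n}\le n^{-a}$. ∎

Taking $p=1-1/\log n$ gives a single family that defeats all polynomial-size circuits. If in addition $K=\lfloor\log n\rfloor$, the rate of this family tends to $1-1/e$.

## IV. Linear Codes with Polynomially Many Reads

With many reads, we need neither subfield points nor the RS structure.

### A. A Reduction for Every Linear Code

We use Edmonds' partition theorem [27]. It states that a finite family of vectors can be partitioned into $t$ linearly independent sets if and only if every subfamily $X$ satisfies $|X|\le t\operatorname{rank}X$.

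**Lemma 4.** *Let $t\ge2$, and let $(\mathbf h_i)_{i\in A}$ be a nonempty family of nonzero vectors with $|A|\ge t\operatorname{rank}A$. There are disjoint sets $I_1,\dots,I_t\subseteq A$ that index bases of the same nonzero subspace.*

*Proof.* Choose an inclusion-minimal nonempty $I\subseteq A$ with $|I|\ge t\operatorname{rank}I$, and put $\ell=\operatorname{rank}I\ge1$. Then $|I|\ge2$. Deleting one element and using minimality gives $|I|-1<t\ell$, so $|I|=t\ell$. By minimality again, Edmonds' condition holds on $I$. The resulting $t$ independent sets each have size at most $\ell$, and hence exactly $\ell$. ∎

**Theorem 4.** *Let $\mathcal C$ be any $\mathbb F_q$-linear $[n,k]$ code. Let $t$ and $L$ be integers with $2\le t\le\beta n/(2r)$ and $L\ge2r$. Suppose that a size-$T$ circuit reconstructs $\mathcal C$ over $\mathsf{DMS}_{q,K}(p)$ with probability $\sigma$, and that*
$$\sigma':=\sigma-\delta-tK/q>1/K.$$
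*Then a circuit of size $T^+$ solves $\mathsf{SUM}(t,K,\mathbb F_q^L)$ with probability at least $\sigma'$.*

*Proof.* By averaging, fix a partition $(S,A,E)$ that satisfies (2) and has conditional success probability at least $\sigma-\delta>1/K+K/q$. We condition on it throughout.

No nonzero codeword vanishes on $S\cup A$. Otherwise, adding its multiples to the transmitted codeword would not change the distribution of the reads, and the success probability would be at most $1/q$. Consequently
$$\mathcal D=\{\mathbf c|_A:\mathbf c\in\mathcal C,\ \mathbf c|_S=0\}$$
has dimension at least $k-|S|$. Let $(\mathbf h_i)_{i\in A}$ be the columns of a parity-check matrix of $\mathcal D$. By (2), their rank is at most $3r/2$, while
$$|A|\ge\beta n-r\ge(2t-1)r\ge3tr/2.$$

No column is zero. Indeed, if $\mathbf h_i=0$, then $c_i$ is uniform and independent of the other transmitted symbols on $S\cup A$. The reads are then independent of which cell of position $i$ is clean. A correct output identifies that cell unless another cell of the position has the same value. So the success probability would be at most $1/K+K/q$.

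Lemma 4 now gives bases $I_1,\dots,I_t$ of a space of dimension $\ell$, where $1\le\ell\le L$. Identify this space with $\mathbb F_q^\ell$, and define isomorphisms
$$H_j:\mathbb F_q^{I_j}\to\mathbb F_q^\ell,\qquad H_j\mathbf z=\sum_{i\in I_j}z_i\mathbf h_i.$$
Project the given instance onto its first $\ell$ coordinates and run Algorithm 2.

> **Algorithm 2: Solving a planted sum with a decoder**
>
> **input:** vectors $a_{j,u}\in\mathbb F_q^\ell$ for $j\in[t]$ and $u\in[K]$
>
> **output:** indices $x_1,\dots,x_t$
>
> 1. Draw a uniform $\mathbf c\in\mathcal C$.
> 2. For $i\in I_j$, put $c_i+(H_j^{-1}a_{j,u})_i$ in cell $(i,u)$. Permute the cells of each such position uniformly and independently.
> 3. At every other position, simulate the channel on $c_i$, conditioned on the partition.
> 4. Run the decoder to obtain $\widehat{\mathbf c}$. For each $j$, return an index $u$ with $a_{j,u}=H_j\bigl((\widehat{\mathbf c}-\mathbf c)|_{I_j}\bigr)$.

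Let $\mathbf z\in\mathbb F_q^A$ equal $H_j^{-1}a_{j,x_j}$ on each $I_j$ and $0$ elsewhere. Then $\sum_i z_i\mathbf h_i=\sum_j a_{j,x_j}=0$. So $\mathbf z$ extends to a codeword $\widetilde{\mathbf z}$ that vanishes on $S$. The codeword $\mathbf c'=\mathbf c+\widetilde{\mathbf z}$ is uniform.

Condition on $\mathbf c$, the hidden indices and the planted vectors. The other vectors $a_{j,u}$ are independent and uniform, and each $H_j$ is invertible. Thus every position $i\in I_j$ contains $c'_i$ in one uniformly placed cell, and independent uniform values in the others. On the rest of $S\cup A$ we have $c'_i=c_i$, and the cells of $E$ are uniform.

The array is therefore distributed exactly as the reads of $\mathbf c'$, given the partition. The decoder returns $\mathbf c'$ with probability at least $\sigma-\delta$. Step 4 is then correct unless a planted vector equals another vector in its list, which has probability at most $tK/q$. ∎

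The next lemma, proved in the appendix, connects the planted problem to LPN.

**Lemma 5.** *Let $N=t(K-1)$ and $\lambda\le N/2$. Suppose that a circuit solves $\mathsf{SUM}(t,K,\mathbb F_2^\lambda)$ with probability $\sigma'$. With $N^{O(1)}$ additional gates, it recovers a uniform weight-$w$ vector $\mathbf e$ from $(H,H\mathbf e)$, for uniform $H\in\mathbb F_2^{\lfloor N/2\rfloor\times N}$, with probability at least $\sigma'-w^2/t$.*

**Theorem 5.** *Fix $\tau\in(0,1/2)$. Let $K=n$ and $p=1-1/n$, so that $\gamma\to1-1/e$. Let $q=2^m$ with $m=\lceil8n^\tau\log n\rceil$, and let $k=\lfloor(1-n^{-\tau})\gamma n\rfloor$. As $n\to\infty$:*

1. *Every $[n,k]_q$ RS code has error probability $\exp(-\Omega(n^{1-2\tau}))$ under exhaustive decoding.*
2. *Under Assumption 2, for every sequence of $\mathbb F_q$-linear codes of dimension at least $k$, polynomial-size circuits reconstruct with probability $o(1)$.*
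3. *Some $\mathbb F_2$-linear code with at least $q^k$ codewords can be reconstructed in polynomial time with error probability $o(1)$.*

*Proof.* Part 1 follows from Theorem 1, since $\varepsilon m\ge8\log n$.

For part 2, we may assume that the dimension is exactly $k$. Indeed, a decoder also decodes any subcode with the same success probability: add a uniform codeword to the reads and subtract it from the output.

Put $t=\lfloor\beta n/(2r)\rfloor=\Theta(n^\tau)$, $L=\lceil2r\rceil$ and $N=t(K-1)=\Theta(n^{1+\tau})$. Then $\lambda=Lm=O(n\log n)$ is at most $N/2$ for large $n$. The weight $w=\lfloor N^{\tau/4}\rfloor$ satisfies $w^2=o(t)$. The quantities $\delta$, $tK/q$ and $1/K$ all tend to $0$. Suppose that a polynomial-size decoder had success probability bounded away from $0$ for infinitely many $n$. Theorem 4 and Lemma 5 would then contradict Assumption 2 with $\omega=\tau/4$.

For part 3, let $m_0=\lceil3\log n\rceil$. Take an RS code over $\mathbb F_{2^{m-m_0}}$ of dimension $k_1=\lfloor(1-n^{-\tau}/2)\gamma n\rfloor$, and append $m_0$ zero bits to each symbol. Since $m_0/m=(3/8+o(1))n^{-\tau}$, we have $k_1(m-m_0)\ge km$ for large $n$. With probability at least $1-1/n$, only clean cells end in $m_0$ zeros. With probability $1-o(1)$, at least $k_1$ positions have a clean cell. Interpolation then recovers the codeword. ∎

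Part 3 shows that the obstruction comes from linearity over $\mathbb F_q$, since the channel itself admits efficient codes at this rate.

### B. A Matching Reconstruction Algorithm

Let $\mathcal C$ be an $[n,k]_{Q^s}$ RS code with points in $\mathbb F_Q$. Put $b=\lceil\log(nK)\rceil$ and $D=\lceil2b/\varepsilon\rceil$, and assume that $s\ge D$. For $y\in\mathbb F_Q^s$, let $\bar y$ denote its first $D$ coordinates.

> **Algorithm 3: Reconstruction by held-out tests**
>
> **input:** the reads
>
> **output:** a codeword
>
> 1. For each $i\in[n]$, use only the cells outside position $i$ to find a nonzero $P_i\in\mathbb F_Q[Y_1,\dots,Y_D]$ of degree at most $D$. Require multiplicity at least $D-b$ at $\bar y$ for the value $y$ of each of these cells.
> 2. Keep a cell of position $i$ with value $y$ if $P_i(\bar y)=0$.
> 3. Interpolate through kept cells in $k$ distinct positions.

**Theorem 6.** *If $s\ge D$, Algorithm 3 runs in time $(nK)^{O(1/\varepsilon)}(\log q)^{O(1)}$ and errs with probability at most $\delta+nKD/Q$.*

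*Proof.* The polynomial $P_i$ has $\binom{2D}{D}$ coefficients. Each cell imposes $\binom{2D-b-1}{D}$ homogeneous linear conditions. For $1\le j\le D$,
$$\binom{D+j}{D}\Big/\binom{D+j-1}{D}=\frac{D+j}{j}\ge2.$$
So the number of coefficients exceeds the number of conditions per cell by a factor of at least $2^{b+1}>nK$, and $P_i$ exists. Gaussian elimination on at most $4^D$ unknowns gives the running time.

Assume $\Psi_2$. The first $D$ coordinates of the transmitted symbols are evaluations of polynomials $f_1,\dots,f_D\in\mathbb F_Q[X]$ of degree less than $k$. The polynomial $P_i(f_1,\dots,f_D)$ has degree at most $D(k-1)$. It vanishes with multiplicity at least $D-b$ at $g-1$ or more evaluation points. Since
$$(D-b)(g-1)-D(k-1)>Dr/2-b\gamma n\ge0,$$
it is identically zero. Hence every clean cell is kept.

A cell of position $i$ that is not clean is uniform and independent of $P_i$. By the Schwartz–Zippel lemma, it is kept with probability at most $D/Q$. A union bound over the cells completes the proof. ∎

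**Corollary 1.** *Let $K=n^2$, $p=1-1/K$ and $k=\lfloor(1-\varepsilon_0)\gamma n\rfloor$, where $\varepsilon_0>0$ is a sufficiently small constant. Consider the fields of size $q=2^m$ with $3\log n\le m\le n^{1/4}$. For large $n$:*

1. *Over one of these fields, an $[n,k]_q$ RS code can be reconstructed in time $K^{O(1/\varepsilon_0)}$ with error probability $o(1)$.*
2. *Under Assumption 3, reconstructing any linear $[n,k]_q$ code over any of these fields with probability $1/2$ requires circuits of size $K^{\Omega(1/\varepsilon_0)}$.*

*Proof.* For part 1, apply Theorem 6 with $Q=2^{\lceil4\log n\rceil}$ and $s=\lceil2b/\varepsilon_0\rceil$. Then $m=O(\varepsilon_0^{-1}\log^2n)$ and $nKD/Q=o(1)$.

For part 2, take $t=\lfloor1/(6\varepsilon_0)\rfloor$ and $L=\lceil2r\rceil$. By (1), $t\le\beta n/(2r)$ for large $n$. We also have $tK/q=o(1)$ and $Lm\le\lfloor K^{2/3}\rfloor$. After surplus coordinates are discarded, Theorem 4 solves the problem of Assumption 3 with probability $1/2-o(1)$ and size $T+K^{O(1)}$. Hence $T+K^{O(1)}>K^{\kappa t}$. ∎

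## V. Conclusion

Under LSN, there are RS codes whose noisy reads determine the codeword and yet look random to efficient observers, even with a single read. Under low-noise LPN, with polynomially many reads, a computational barrier applies to every linear code over suitable binary extension fields. In the many-read regime of Corollary 1, a planted XOR hypothesis determines the order of the running-time exponent, and RS codes attain it.

Our superpolynomial lower bounds need a vanishing gap, large alphabets and high noise, and Theorem 3 also needs subfield points. They do not justify the low-rate parameters used in the protocols of [12]. Hardness for a fixed number of reads over prime fields, or over fields of polynomial size, remains open. So does superpolynomial hardness at a constant gap with many reads.

## Appendix

*Proof of Theorem 1.* Under $\Psi_2$, the transmitted codeword fits. Fix this codeword, the clean cells, and a set of $g$ cells in distinct positions. Suppose that $z$ of these cells are clean.

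If $z\ge k$, no other codeword agrees with the set. If $z<k$, exactly $q^{k-z}$ codewords agree with its clean cells. Each of them agrees with the remaining cells with probability $q^{-(g-z)}$. So a wrong codeword agrees with the set with probability at most $q^{k-g}\le q^{-r/2}$.

Since $g\le\gamma n\le nK$, there are at most $\binom{nK}{g}\le(eK/\gamma)^{\gamma n}$ such sets. The union bound and the hypothesis give
$$(eK/\gamma)^{\gamma n}q^{-\varepsilon\gamma n/2}\le(eK/\gamma)^{-\gamma n}\le e^{-\gamma n}.$$

For a uniform input word, cells in distinct positions are independent and uniform. Any $g$ of them agree with some codeword with probability $q^{k-g}$, and the same union bound applies. ∎

*Proof of Lemma 5.* Keep the first $\lambda$ rows of $H$ and of $H\mathbf e$. Split the columns into $t$ blocks of size $K-1$. With probability at least $1-w^2/t$, each block contains at most one nonzero coordinate of $\mathbf e$. Fix such an $\mathbf e$.

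Adjoin a zero column to each block. Call a column *selected* if it carries the error of its block, or if it is the adjoined column of an error-free block. The selected columns sum to $H\mathbf e$.

Draw $\mathbf b_1,\dots,\mathbf b_t$ uniformly subject to $\sum_j\mathbf b_j=H\mathbf e$. Form list $j$ by adding $\mathbf b_j$ to the $K$ columns of block $j$ and permuting them uniformly.

Given $H$, the shifted selected columns are uniform subject to having sum zero. They are therefore independent of $H$. In each block, the $K-1$ differences between the other columns and the selected one are an invertible linear function of the original columns. Hence these differences are independent and uniform.

The lists and selected indices thus have exactly the distribution of Definition 3. Recovering the indices and undoing the permutations gives $\mathbf e$. ∎
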